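# How Training Moves the Effective Receptive Field in Deep Linear Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

At initialization, a unit $n$ layers deep in a convolutional network responds to a Gaussian region of radius about $\sqrt n$, although its theoretical receptive field has radius of order $n$. We ask how long training takes to reach the rest. We study linear networks with small kernels, in any dimension, under gradient flow on the population square loss. Training starts from Gaussian weights with $C$ channels and a calibrated output scale.

On first-order Markov images with correlation length $\xi$, the time to learn the corner pixel of the receptive field is $\exp\Theta(n/\xi+n/C)$, up to polynomial factors. This time can be polynomial when the linearized network needs exponential time. On a model of scale-free images whose correlations extend well beyond the receptive field, and with $C\ge n$, a Gaussian-shaped local average at any location is learned in polynomial time. With a small penalty, the upper bound for the corner also holds for discrete steps with inexact gradients, up to the output scale and polynomial factors. The upper bounds come from a Möbius symmetry of convolution that is present at every width.

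## 1 Introduction

A unit in a deep convolutional network (CNN) is connected to a large region of the input, but it does not use that region evenly. Luo, Li, Urtasun and Zemel [1] measured the impact of a pixel by the derivative of the output with respect to it. They showed that with uniform or random weights this impact is roughly Gaussian. The resulting *effective receptive field* (ERF) has radius of order $\sqrt n$ at depth $n$, a vanishing fraction of the theoretical receptive field.

Their theory describes untrained networks. In their experiments the ERF changed during training, and they raised the possibility that standard initializations carry a harmful bias. This leaves a basic question open. A pixel at distance of order $n$ starts with exponentially small impact. If the task depends on that pixel, can gradient training reach it in reasonable time?

We answer this question for deep linear CNNs on two image models. The answer depends on a quantity that plays no role at initialization, namely the correlation length of the images. The first three results below concern gradient flow from Gaussian weights with $C$ channels and a calibrated output scale.

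- On Markov images with correlation length $\xi$, learning the corner pixel takes time $\exp\Theta(n/\xi+n/C)$, up to polynomial factors (Theorem 1). At polynomial width, the time is polynomial exactly when $\xi$ and $C$ are both $\Omega(n/\log n)$.
- On scale-free images with a large enough cutoff, and with $C\ge n$, training carries the Gaussian ERF to any prescribed location in polynomial time (Theorem 2).
- On Markov images, no label is learned by time $t$ if it lies much farther from the center than $\xi\log(nCt)+\sqrt{n\log(nCt)}$ (Theorem 4). The linearized network reaches only the second term, whatever the images (Proposition 3).
- The upper bound for the corner is not an artifact of continuous time. After a small penalty is added, inexact gradient steps recover the filter up to a scalar, with polynomial overhead (Theorem 3).

The upper bounds rest on one observation. Applying the same Möbius transformation to every kernel applies it to the end-to-end filter. So at every point of weight space there is a direction of controlled length that contracts the whole ERF toward a chosen pixel. On correlated images this direction, together with rescaling, lowers the loss, and the gradient cannot be small. The argument needs no overparameterization, and the weights need not stay near their initial values.

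Our results concern where the ERF can be moved. They do not show that it spreads evenly over the theoretical field, and they do not cover nonlinear activations.

Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 discusses earlier work.

## 2 Properties of Effective Receptive Fields under Training

Consider $n\ge2$ convolutional layers in dimension $d$, with stride one and kernels of side $k\ge2$. There are no biases or nonlinearities. Layer $p$ has $C_p$ output channels, and $C_0=C_n=1$. The receptive field of an output unit is $\{0,\dots,N\}^d$, where $N=n(k-1)$. Its center is $\bar u=(N/2,\dots,N/2)$.

We write layer $p$ as a matrix polynomial in $z=(z_1,\dots,z_d)$:

$$W_p(z)=\sum_{a\in\{0,\dots,k-1\}^d}W_{p,a}z^a,\qquad W_{q:p}=W_q\cdots W_p,\qquad J=W_{n:1}=\sum_uJ_uz^u .$$

The output on an image $X$ is $\sum_uJ_uX_u$, so $J_u$ is the impact of pixel $u$ in the sense of [1]. A *filter* is a real polynomial of degree at most $N$ in each variable. For real $x$ we abbreviate $P(x,\dots,x)$ to $P(x)$. The Euclidean norm of an array of coefficients is $|\cdot|$. Positive constants $c,K$ may change from line to line, and depend only on $d$ and $k$ unless we say otherwise.

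The images enter through the inner product

$$\langle P,Q\rangle=\sum_{u,v}P_uQ_v\,\mathbb E[X_uX_v]$$

and its norm $\|\cdot\|$. We always have $\mathbb EX_u^2=1$. The constant polynomial $1$ reads the corner pixel and has norm one. We put $P_\perp=P-\langle P,1\rangle$.

Given a label, let $J^*$ be the filter that predicts it best in mean square. We scale the label so that $\|J^*\|=1$. Up to an additive constant, the square loss is

$$L(W)=\|J-J^*\|^2 .$$

The zero filter has $L=1$, and $1-L\le2\langle J,J^*\rangle$. All layers are trained by the gradient flow $\dot W=-\nabla L$. Let $T_\varepsilon$ be the first time at which $L\le\varepsilon$. By Cauchy–Schwarz,

$$|W^t-W^0|^2\le t\,\big(L(W^0)-L(W^t)\big).\tag{1}$$

In particular the flow exists for all time.

### 2.1 Moving all layers together

Fix $x\in[0,1]$ and $\theta\in[0,1]^d$. On matrix polynomials of degree at most $M$ in each variable, define

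$$\mathcal A^{(M)}P=\sum_{i=1}^d(z_i-x)\Big[(1-\theta_i+\theta_iz_i)\,\partial_iP-M\theta_iP\Big].\tag{2}$$

This is an infinitesimal Möbius transformation, combined with a rescaling. In one variable, the bracket sends $z^j$ to $(1-\theta)jz^{j-1}-\theta(M-j)z^j$. So $\mathcal A^{(M)}$ preserves the degree bound, and $|\mathcal A^{(M)}P|\le2dM|P|$. It also obeys the product rule

$$\mathcal A^{(M+M')}(PQ)=(\mathcal A^{(M)}P)\,Q+P\,(\mathcal A^{(M')}Q),$$

whether or not $P$ and $Q$ commute.

Write $\mathcal A=\mathcal A^{(N)}$. Moving every layer with velocity $\mathcal A^{(k-1)}W_p$ moves $J$ with velocity $\mathcal AJ$. Rescaling the last layer moves $J$ with velocity $J$. Differentiating $L$ in these two directions gives

$$|W|\,|\nabla L|\ \ge\ \frac{|\langle J-J^*,\mathcal AJ\rangle|}{dk},\qquad |W|\,|\nabla L|\ \ge\ 2\,|\langle J-J^*,J\rangle| .\tag{3}$$

The right sides depend on the weights only through $J$. This reduces the convergence of training to an inequality between quadratic forms.

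**Proposition 1.** *Suppose that for some $g\in(0,1]$ and $\tau\ge0$, every filter $P$ satisfies*

$$\langle P,\mathcal AP\rangle\ \ge\ g\|P_\perp\|^2-\tau\|P\|^2 .\tag{4}$$

*Let $\beta,\varepsilon\in(0,1)$. Suppose that $L(W^0)\le1-\beta$ and*

$$\|J^*_\perp\|^2+\tau+\|\mathcal AJ^*\|/\sqrt\varepsilon\ \le\ g\beta/8 .\tag{5}$$

*Then, with $\kappa=g/(8dk)$,*

$$T_\varepsilon\le\kappa^{-2}\,|W^0|^2\,(\beta\varepsilon)^{-2-2/\kappa}.$$

*Proof.* We first show that whenever $\varepsilon\le L\le1-\beta$,

$$|W|\,|\nabla L|\ge\kappa L(1-L).\tag{6}$$

Put $\nu=J-J^*$, $y=\langle\nu,J\rangle$ and $\sigma=\|J_\perp^*\|$. If $|y|\ge L(1-L)/8$, the second bound in (3) gives (6). Otherwise, the squared distance from $\nu$ to the line $\mathbb RJ^*$ is

$$L-\langle\nu,J^*\rangle^2=L-(y-L)^2=L(1-L)+2Ly-y^2\ \ge\ \tfrac12L(1-L).$$

The filter $1$ is at distance $\sigma$ from that line. So the distance from $\nu$ to the line is at most $\|\nu_\perp\|+\sigma\sqrt L$, and therefore

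$$\|\nu_\perp\|^2\ge L\big[(1-L)/4-\sigma^2\big].$$

Now $\mathcal AJ=\mathcal A\nu+\mathcal AJ^*$, so (4) and (5) give

$$\langle\nu,\mathcal AJ\rangle\ \ge\ L\Big[\frac{g(1-L)}4-\sigma^2-\tau-\frac{\|\mathcal AJ^*\|}{\sqrt L}\Big]\ \ge\ \frac g8L(1-L).$$

The first bound in (3) then gives (6).

It remains to control $|W|$. For $t<T_\varepsilon$, (6) implies

$$\frac d{dt}\log\frac{1-L}L=\frac{|\nabla L|^2}{L(1-L)}\ \ge\ \kappa\frac{|\nabla L|}{|W|}\ \ge\ \kappa\frac d{dt}\log|W| .$$

The integral of the left side is at most $\log(1/(\beta\varepsilon))$. Thus $|W^t|\le|W^0|(\beta\varepsilon)^{-1/\kappa}$. Using (6) again,

$$-\dot L\ge\kappa^2(\beta\varepsilon)^{2+2/\kappa}/|W^0|^2 .$$

Since $L$ can fall by at most $1$, the bound follows. ∎

### 2.2 The simplest case: the corner of the receptive field

We call the images *Markov with correlation length* $\xi\ge1$ if

$$\mathbb E[X_uX_v]=\rho^{|u-v|_1},\qquad\rho=1-1/\xi .$$

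This is the classical separable first-order image model [2]. The case $\xi=1$ is white noise. We write $\|\cdot\|_\xi$ when the dependence on $\xi$ matters.

In one variable, $\|P\|_\xi^2$ is the integral of $|P(z)|^2$ over the unit circle against the Poisson kernel at $\rho$. That kernel is at least $1/(2\xi)$. In $d$ variables the inner product is the tensor power of the one-dimensional one, so

$$|P|^2\le(2\xi)^d\,\|P\|_\xi^2 .\tag{7}$$

A small loss therefore pins down the ERF pixel by pixel. Note also that $\langle P,1\rangle_\xi=P(\rho)$.

The *corner task* has the label $X_0$, so that $J^*=1$. No pixel of the receptive field is farther from the center. For this task we take $x=\rho$ and $\theta=0$ in (2), which gives

$$\mathcal D=\sum_i(z_i-\rho)\,\partial_i .$$

**Lemma 1.** *On Markov images, $\langle P,\mathcal DP\rangle\ge\frac12\|P_\perp\|^2$ for every filter $P$.*

*Proof.* Let $d=1$. The polynomial $(z-\rho)z^j$ is orthogonal to $1,z,\dots,z^j$ and has squared norm $1-\rho^2$. So for a constant $m$ and a polynomial $F$,

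$$\|m+(z-\rho)F\|_\xi^2=m^2+(1-\rho^2)|F|^2 .\tag{8}$$

Write $P=P(\rho)+(z-\rho)F$. The $j$th coefficient of $P'$ is $(j+1)(F_j-\rho F_{j+1})$. Using $\rho F_jF_{j+1}\le\frac12(F_j^2+F_{j+1}^2)$, we get

$$\frac{\langle P,\mathcal DP\rangle}{1-\rho^2}=\sum_j(j+1)F_j(F_j-\rho F_{j+1})\ \ge\ \sum_j\Big(j+1-\frac{j+1}2-\frac j2\Big)F_j^2=\frac{|F|^2}2 .$$

By (8), this is the claim.

For general $d$, let $\Pi_i$ substitute $z_i=\rho$. The $\Pi_i$ are commuting orthogonal projections. Tensoring the one-dimensional inequality shows that the symmetric part of $\mathcal D$ is at least $\frac12\sum_i(I-\Pi_i)$. This in turn is at least $\frac12(I-\Pi_1\cdots\Pi_d)$. ∎

For the corner task, $\tau$, $J^*_\perp$ and $\mathcal DJ^*$ all vanish, so (5) holds automatically. Proposition 1 gives the following.

**Proposition 2.** *Consider the corner task on Markov images, with any depth, widths and correlation length. From any weights with $L(W^0)\le1-\beta<1$, gradient flow drives the loss to zero, and for $\varepsilon\in(0,1)$,*

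$$T_\varepsilon\le K|W^0|^2(\beta\varepsilon)^{-K}.$$

**Remarks:** (1) Suppose the initial filter is nonnegative with $J(1)=1$, as for normalized uniform kernels. Multiplying the last layer by $J(\rho)$ gives $\beta\ge\rho^{2dN}$. (2) An identity skip connection around a layer only translates that layer's parameters. So Proposition 2 also covers linear residual networks with one layer per block, once the identities are counted in $W^0$.

### 2.3 Random weights

In the *standard initialization*, all hidden widths equal $C$. The entries of $W_{p,a}$ are independent $\mathcal N(0,1/(k^dC_{p-1}))$ variables. We then *calibrate* the output: the last layer is multiplied by the number in $[-1,1]$ that minimizes the loss. This ensures $L(W^0)\le1$.

**Theorem 1.** *Consider the corner task on Markov images, with the standard initialization at any width $C\ge1$. Put*

$$\Phi=\frac n\xi+\frac nC .$$

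*With probability at least $1-4/n$, gradient flow satisfies both of the following.*

*(a) For all $\varepsilon\in(0,1)$, $\;T_\varepsilon\le(nC/\varepsilon)^Ke^{K\Phi}$.*

*(b) If $\Phi\ge K\log(nC)$, then $T_{1/2}\ge e^{c\Phi}$.*

We prove (a) here and (b) in Section 3.1. Both use the following facts about the weights before calibration.

Let $\pi_j$ be the law of a sum of $j$ independent uniform points of $\{0,\dots,k-1\}^d$. Products of weights along distinct paths are uncorrelated. So distinct coefficients of $W_{q:p}$ are uncorrelated, and

$$\mathbb E\,|(W_{q:p})_u|^2=C_q\,\pi_{q-p+1}(u).\tag{9}$$

In particular $\mathbb EJ_u^2=\pi_n(u)$, which is the Gaussian ERF of [1]. Also $\mathbb E\|J\|^2=1$ and $\mathbb E|W|^2\le nC$.

For real $x$, the matrices $W_p(x)$ have independent Gaussian entries of variance $\varsigma_x^2/C_{p-1}$, where

$$\varsigma_x^2=\Big(\frac1k\sum_{a=0}^{k-1}x^{2a}\Big)^d,\qquad \varsigma_1=1,\qquad e^{-K/\xi}\le\varsigma_\rho\le e^{-c/\xi}.$$

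Let $Y_j$ denote a $\chi_j$ variable divided by $\sqrt j$. By rotation invariance, for any fixed unit vector $v$,

$$|W_{q:p}(x)\,v|\ \overset{\rm law}=\ \sqrt{C_q/C_{p-1}}\ \prod_{j=p}^q\varsigma_x\,Y_{C_j},\tag{10}$$

with independent factors. Finally, for all $j\ge1$,

$$\mathbb EY_j\le e^{-c/j},\qquad\mathbb EY_j^{-1/2}\le e^{K/j}.\tag{11}$$

For large $j$ these follow from Stirling's formula. For bounded $j$ they hold because $\mathbb EY_j<1$ and $\mathbb EY_j^{-1/2}<\infty$.

*Proof of Theorem 1(a).* By (10) and (11), $\mathbb E|J(\rho)|^{-1/2}\le Ke^{K\Phi}$. By Markov's inequality, with probability at least $1-3/n$ the uncalibrated weights satisfy

$$|J(\rho)|\ge cn^{-2}e^{-K\Phi},\qquad\|J\|^2\le n,\qquad|W|^2\le n^2C .$$

The multiplier $J(\rho)/n$ then lies in $[-1,1]$ and gives $1-L\ge J(\rho)^2/n$. Calibration does at least as well, and it does not increase $|W|$. Now apply Proposition 2. ∎

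### 2.4 Scale-free images and arbitrary locations

Natural images have structure at many scales, with correlations that follow a power law [3]. We model this by mixing correlation lengths. For $\gamma\in(0,1)$ and a cutoff $\ell\ge2$, we call the images *scale-free* if

$$\|P\|^2=\int_1^\ell\|P\|_\xi^2\;w(d\xi),\qquad w(d\xi)=\frac{\gamma\,\xi^{\gamma-1}}{\ell^\gamma-1}\,d\xi .$$

In this subsection constants may also depend on $\gamma$. Integrating the bound $1-\rho^j\le\min(1,j/\xi)$ gives

$$1-\mathbb E[X_uX_v]\le K\big(|u-v|_1/\ell\big)^\gamma .\tag{12}$$

For a pixel $r$, let $\mathcal A_r$ be the operator (2) with $M=N$, $x=1$ and $\theta=r/N$. Up to sign, it is the forward generator of an Ehrenfest urn that drifts toward $r$. It annihilates the binomial filter

$$B_r(z)=\prod_i(1-\theta_i+\theta_iz_i)^N .$$

This filter has mean $r$ and radius $O(\sqrt N)$. For $r$ away from the boundary, it is a Gaussian ERF centered at $r$.

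**Theorem 2.** *Fix $\gamma,\delta\in(0,1)$. There is a constant $K=K(d,k,\gamma,\delta)$ with the following property. Let the images be scale-free with $\ell\ge KN$, and use the standard initialization with $C\ge n$. With probability at least $1-\delta$, for every pixel $r$ and every label whose filter $J^*$ is nonnegative, gradient flow satisfies*

$$T_\varepsilon\le(nC/\varepsilon)^K\qquad\text{for all }\varepsilon\in(0,1)\text{ with }\varepsilon\ge K\|\mathcal A_rJ^*\|^2 .$$

*In particular, if $J^*=B_r/\|B_r\|$, this holds for every $\varepsilon\in(0,1)$.*

Below, $o(1)$ denotes a quantity that tends to zero as $\ell/N\to\infty$, at a rate depending only on $d$ and $\gamma$.

**Lemma 2.** *On scale-free images, $\mathcal A_r$ satisfies (4) with $g=\gamma/2$ and $\tau=o(1)$. Moreover, $|\langle P,1\rangle-P(1)|\le o(1)\|P\|$ for every filter $P$.*

*Proof.* **Step 1: contracting a filter acts like lengthening the correlations.** We claim that

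$$2\langle P,\mathcal A_rP\rangle_\xi\ \ge\ -\xi\,\partial_\xi\|P\|_\xi^2 .\tag{13}$$

First let $d=1$ and $\theta=0$, so that $\mathcal A_r=(z-1)\partial$. Let $h$ be the harmonic extension of $|P(z)|^2$ from the circle to the disk. Then $h(\rho)=\|P\|_\xi^2$, and $|P(z)|^2\le h(z)$ on the disk by subharmonicity. For $t\ge0$, the map $\phi_t(z)=1-e^{-t}(1-z)$ sends the disk into itself, so $h\circ\phi_t$ is harmonic. Hence

$$\|P\circ\phi_t\|_\xi^2\ \le\ h(\phi_t(\rho))=\|P\|^2_{\xi e^t},$$

with equality at $t=0$. Differentiating at $t=0$ gives (13).

The reflection $u\mapsto N-u$ preserves every norm $\|\cdot\|_\xi$ and exchanges the operators for $\theta=0$ and $\theta=1$. Since $\mathcal A_r$ is affine in $\theta$, (13) holds for all $\theta\in[0,1]$. For general $d$, tensor this inequality with the inner products of the other coordinates and sum over coordinates.

Integrating (13) by parts against $w$ gives

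$$2\langle P,\mathcal A_rP\rangle\ \ge\ \gamma\|P\|^2-\frac{\gamma}{1-\ell^{-\gamma}}\|P\|_\ell^2 .\tag{14}$$

**Step 2: the largest scales see only the sum of a filter.** We claim that if $Q(1)=0$, then

$$\|Q\|_\ell+|\langle Q,1\rangle|\le o(1)\,\|Q\| .\tag{15}$$

Every filter has a unique expansion

$$P=\sum_{S\subseteq\{1,\dots,d\}}T_S\prod_{i\in S}(z_i-1),$$

where $T_S$ involves only the variables in $S$. Put $[P]_\xi^2=\sum_S\xi^{-|S|}|T_S|^2$.

In one variable, $P=m+(z-1)T=m+(z-\rho)T-T/\xi$. By (8), the norm of $m+(z-\rho)T$ lies between $[P]_\xi$ and $\sqrt2\,[P]_\xi$. The term $T/\xi$ has norm at most $\sqrt N|T|/\xi\le\sqrt{N/\xi}\,[P]_\xi$. Taking tensor powers, we obtain

$$2^{-d}[P]_\xi\le\|P\|_\xi\le2^d[P]_\xi\qquad\text{for }\xi\ge4N .$$

For $Q$, the term with $S=\emptyset$ vanishes, so $\xi[Q]_\xi^2$ is nonincreasing in $\xi$. Thus $\|Q\|_\ell^2\le K(N/\ell)\|Q\|_\xi^2$ for $4N\le\xi\le8N\le\ell$. This interval has $w$-mass at least $c(N/\ell)^\gamma$, and averaging over it gives

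$$\|Q\|_\ell^2\le K(N/\ell)^{1-\gamma}\|Q\|^2 .$$

Next, $|T_S(\rho)|\le N^{|S|/2}|T_S|$. So for $\xi\ge4N$,

$$|\langle Q,1\rangle_\xi|=|Q(\rho)|\le K\sqrt{N/\xi}\;\|Q\|_\xi .$$

Use this bound for $\xi\ge\sqrt{N\ell}$. Smaller values of $\xi$ have total $w$-mass $o(1)$, and there we use $|\langle Q,1\rangle_\xi|\le\|Q\|_\xi$. Integrating and applying Cauchy–Schwarz completes the proof of (15).

**Step 3.** Given $P$, let $Q=P-P(1)$. Then $Q_\perp=P_\perp$, so (15) gives $\|Q\|\le(1+o(1))\|P\|$. Since $\langle P,1\rangle-P(1)=\langle Q,1\rangle$, the second assertion of the lemma follows. We also get

$$\|P\|_\ell\le|P(1)|+\|Q\|_\ell\le|\langle P,1\rangle|+o(1)\|P\| .$$

Substituting this into (14) proves the first assertion. ∎

*Proof of Theorem 2.* Since $C\ge n$, (10) and (11) give $\mathbb E|J(1)|^{-1/2}\le K$. So there is $b=b(\delta)\in(0,1)$ such that, with probability at least $1-\delta$, the uncalibrated weights satisfy

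$$|J(1)|\ge b,\qquad\|J\|\le1/b,\qquad|W|^2\le nC/b .$$

This event does not depend on the label.

A nonnegative $J^*$ has $J^*(1)\ge\|J^*\|=1$. By (12), $\langle J^*,1\rangle\ge1-o(1)$. Hence $\|J^*-1\|=o(1)$ and $\|J^*_\perp\|=o(1)$. By Lemma 2, $|\langle J,J^*\rangle|\ge b/2$ once $\ell/N$ is large. One of the multipliers $\pm b^3/2$ then gives $1-L\ge b^4/4$. So after calibration we may take $\beta=b^4/4$.

Condition (5) now holds when $\ell\ge KN$ and $\varepsilon\ge K\|\mathcal A_rJ^*\|^2$, for a large enough $K$. Proposition 1 finishes the proof. ∎

**Remarks:** (1) The binomial shape is not essential. Fix a nonnegative $C^2$ function $\varphi$ supported in $[-1,1]^d$, with $\varphi(0)>0$. Let $J^*_u$ be proportional to $\varphi((u-r)/s)$, for an integer $s\ge\sqrt N$ such that the window lies inside the receptive field. The $i$th bracket of (2), applied to $J^*$, has coefficients

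$$(1-\theta_i)(u_i+1)(J^*_{u+e_i}-J^*_u)+(u_i+1-\theta_i-r_i)J^*_u .$$

Their first differences are $O(s^{-d})$. So $\mathcal A_rJ^*$ has zero sum, bounded $\ell^1$ norm and support of diameter $O(s)$. By (12), $\|\mathcal A_rJ^*\|^2=O((s/\ell)^\gamma)$. Theorem 2 reaches a loss of this order in time polynomial in $n$, $C$ and $\ell$.

(2) Such a loss requires the filter to reach the window. Suppose $J^*$ is supported in $\{u_1\le h\}$ and $J$ in $\{u_1\ge h+D\}$. Let $v$ be a pixel with $v_1=h$. The filter $z^v-\rho^Dz^{v+De_1}$ is orthogonal to $J$ in the $\xi$-inner product. Testing against it gives

$$\|J-J^*\|_\xi^2\ \ge\ (1-\rho^{2D})\,\langle J^*,z^v\rangle_\xi^2 .\tag{16}$$

For the window above and $D\ge s$, take $v=r+se_1$ and integrate over $2D\le\xi\le4D$. This gives $L\ge c(D/\ell)^\gamma$.

### 2.5 Discrete steps and inexact gradients

A bound on flow time does not by itself bound the number of gradient steps. The partial products $W_{q:p}$ could become large, and with them the curvature of $L$. For the corner task, a small penalty removes this difficulty. Let

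$$R(W)=\sum_{p\le q}\|W_{q:p}\|^2,$$

where the squared norm of a matrix polynomial is summed over its entries.

**Theorem 3.** *Consider the corner task on Markov images, with any widths and any weights satisfying $L(W^0)\le1-\beta<1$. Let $\varepsilon\in(0,1)$, $\lambda=\beta/(2R(W^0)+2)$ and $F=L+\lambda R$. There are $\eta,\zeta>0$, with reciprocals polynomial in $n,\xi,1/\beta,1/\varepsilon$ and $R(W^0)$, for which the following holds. Run gradient descent on $F$ with step size $\eta$, allowing an arbitrary error of norm at most $\zeta/2$ in each gradient. Within $4/(\eta\zeta^2)$ steps, some iterate satisfies*

$$J(\rho)\ge\beta/4,\qquad\|J/J(\rho)-J^*\|^2\le\varepsilon .$$

*Proof.* Let $\Omega=\{F\le1-\beta/2\}$, which contains $W^0$. Let $\|P\|_\infty$ be the largest Frobenius norm of $P(z)$ on the unit torus. This norm is submultiplicative, it dominates both $\|P\|$ and $|P|$, and it is at most $(N+1)^{d/2}|P|$. On $\Omega$ we have $R\le1/\lambda$, so (7) gives

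$$\|W_{q:p}\|_\infty\le B:=\big(2\xi(N+1)\big)^{d/2}\lambda^{-1/2},\qquad|W|\le\sqrt n\,B .$$

Perturb a point of $\Omega$ by at most $1/(nBk^{d/2})$, and expand each partial product over the set of perturbed layers. The result has norm at most $B(1+1/n)^n\le3B$. A first or second derivative of $W_{q:p}$ is a sum of at most $n^2$ terms, each containing at most three partial products. So there is a polynomially bounded $\Lambda\ge1$ such that the gradient and Hessian of $F$ have norm at most $\Lambda$ within distance $1/\Lambda$ of $\Omega$.

Take $\eta=1/(5\Lambda^2)$. At a point of $\Omega$ with $|\nabla F|\ge\zeta$, one step has length at most $1/\Lambda$. It lowers $F$ by at least

$$\big(\tfrac12\eta-\tfrac98\Lambda\eta^2\big)|\nabla F|^2\ \ge\ \eta\zeta^2/4 .$$

Within $4/(\eta\zeta^2)$ steps we therefore reach a point of $\Omega$ with $|\nabla F|<\zeta$.

At that point, move every layer with velocity $\mathcal DW_p$. Each $W_{q:p}$ moves with velocity $\mathcal DW_{q:p}$. By Lemma 1, the derivative of $R$ is nonnegative and the derivative of $L$ is at least $\|J_\perp\|^2$. Hence $\|J_\perp\|^2\le2dk\sqrt n\,B\zeta$. Also $2J(\rho)\ge1-L\ge\beta/2$. Since $J/J(\rho)-1=J_\perp/J(\rho)$, it suffices to take $\zeta=\varepsilon\beta^2/(32dk\sqrt n\,B)$. ∎

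For the standard initialization, (9) gives $\mathbb ER(W^0)\le n^2C$, and $\beta$ was bounded in Section 2.3. So with probability at least $1-4/n$, the number of steps is at most $(nC\xi/\varepsilon)^Ke^{K\Phi}$.

## 3 When the Gaussian Damage Persists

Fast movement of the ERF needs correlated images, and it needs the features of the network to change. We now show what happens when either is missing.

### 3.1 Short-range correlations

**Theorem 4.** *Consider Markov images, the standard initialization at any width, and any label whose filter $J^*$ is supported in $\{u_1\le N/2-D\}$, where $D>0$. Put*

$$\Psi=\min\{D/\xi,\ D^2/n\}.$$

*If $\Psi\ge K\log(nC)$, then with probability at least $1-1/n$, gradient flow has $L\ge1-e^{-c\Psi}$ at all times $t\le e^{c\Psi}$.*

In other words, a label can be learned to loss $1/2$ by time $t\ge1$ only if

$$D\le K\Big(\xi\log(nCt)+\sqrt{n\log(nCt)}\Big).$$

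For $C\ge n$ and $\xi\le n/\log(nC)$, Theorem 1(a) shows that the corner task attains the first term up to a constant factor.

Theorem 4 and Theorem 1(b) follow from the same lemma.

**Lemma 3.** *Let $\mathcal M$ be a submultiplicative seminorm on matrix polynomials, with $\mathcal M(U)\le k^{d/2}|U|$ for every kernel $U$. Suppose that $|\langle P,J^*\rangle|\le\Gamma\mathcal M(P)$ for all filters $P$. Suppose also that, before calibration,*

$$\mathbb E\,\mathcal M(W_{q:p})\le B\alpha^{q-p+1}\qquad\text{for all }p\le q,$$

*where $B\ge1$ and $\alpha>0$. Put $\Delta=\alpha/(nBk^{d/2})$, and let $Z$ be the maximum of $1-L$ over the ball $|W-W^0|\le\Delta$. Then $\mathbb EZ\le6B\Gamma\alpha^n$, and the flow stays in this ball until time $\Delta^2/Z$.*

*Proof.* Write $W=W^0+U$, and expand $J$ over the set $S$ of layers that contribute a factor $U_p$. The other layers form at most $|S|+1$ runs of consecutive layers, of total length $n-|S|$. Throughout the ball,

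$$\mathcal M(J)\le\sum_S(k^{d/2}\Delta)^{|S|}\prod_{\text{runs }[p,q]}\mathcal M(W^0_{q:p}).$$

Undoing the calibration can only increase the right side, and it makes the runs independent. So the expectation of the right side is at most

$$B(\alpha+Bk^{d/2}\Delta)^n\le3B\alpha^n .$$

Since $1-L\le2\Gamma\mathcal M(J)$, this bounds $\mathbb EZ$. If the flow first meets the boundary of the ball at time $t$, then (1) and $L(W^0)\le1$ give $\Delta^2\le tZ$. ∎

*Proof of Theorem 1(b).* Let $\mathcal M(P)$ be the operator norm of $P(\rho)$, so that $\Gamma=1$. Bound the operator norm by the sum of the column norms. By (10) and (11), we may take $B=C$ and $\alpha=\varsigma_\rho e^{-c/C}$. Lemma 3 gives

$$\mathbb EZ\le(nC)^{K_0}e^{-c_0\Phi},\qquad\Delta\ge(nC)^{-K_0}$$

for constants $c_0,K_0$. Suppose $\Phi$ exceeds a large enough multiple of $\log(nC)$. By Markov's inequality, $Z\le e^{-c_0\Phi/2}<1/2$ with probability at least $1-1/n$. On this event, $T_{1/2}\ge\Delta^2/Z\ge e^{c_0\Phi/4}$. ∎

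*Proof of Theorem 4.* Let $\mu=\min\{1/\xi,\,2D/(nk^2)\}$ and $h=\lfloor N/2-D\rfloor$. Define

$$\mathcal M(P)=\sum_ue^{-\mu u_1}|P_u| .$$

For $u_1\ge h$, increasing $u_1$ by one multiplies $\langle z^u,J^*\rangle$ by $\rho\le e^{-\mu}$. Also $|\langle z^u,J^*\rangle|\le1$ for all $u$. So we may take $\Gamma=e^{\mu(N/2-D)}$.

Write $j=q-p+1$ and $B=\sqrt{C(N+1)^d}$. By (9), Cauchy–Schwarz and Hoeffding's lemma,

$$\mathbb E\,\mathcal M(W_{q:p})\le B\Big(\sum_u\pi_j(u)e^{-2\mu u_1}\Big)^{1/2}\le B\alpha^j,\qquad\alpha=e^{-\mu(k-1)/2+\mu^2k^2/4}.$$

Then

$$\Gamma\alpha^n=e^{-\mu D+nk^2\mu^2/4}\le e^{-\mu D/2}\le e^{-c\Psi},$$

and $\Delta\ge(nC)^{-K}$. We conclude as in the previous proof, with $\Psi$ in place of $\Phi$. ∎

### 3.2 Linearized training

The neural tangent approximation [4, 5] replaces the network by

$$J_u^{\rm lin}(W)=J_u(W^0)+\nabla J_u(W^0)\cdot(W-W^0).$$

In this model the Gaussian tail survives training, whatever the data.

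**Proposition 3.** *Use the standard initialization at any width, with any images and label. With probability at least $1-1/n$, gradient flow on the linearized network satisfies, for all $t$ and $u$,*

$$|J_u^{\rm lin}|\le(nC)^K\,(1+\sqrt t\,)\,\exp\!\Big(-\frac{|u-\bar u|^2}{nk^2}\Big).$$

*Proof.* The path count behind (9) gives

$$\mathbb E|\nabla J_u|^2=\sum_pk^dC_{p-1}\,\pi_n(u)\le nk^dC\,\pi_n(u)$$

before calibration. Calibration increases neither $|J_u|$ nor $|\nabla J_u|$. Apply Markov's inequality to $\sum_u(J_u^2+|\nabla J_u|^2)/\pi_n(u)$. With probability at least $1-1/n$, we get $|J_u|+|\nabla J_u|\le(nC)^K\sqrt{\pi_n(u)}$ at $W^0$ for all $u$.

Hoeffding's inequality gives $\pi_n(u)\le\exp(-2|u-\bar u|^2/(nk^2))$. Finally, (1) also holds for the linearized flow, so $|W^t-W^0|\le\sqrt t$. ∎

This gives an exponential separation on a linear task. Take the corner task with $\xi=N/4\ge1$ and $C=n$, for large $n$. By Theorem 1, the network reaches loss $1/2$ in polynomial time. By (16), every filter supported in $\{u_1\ge N/4\}$ has loss at least $1-e^{-2}$. So loss $1/2$ requires the coefficients in $\{u_1<N/4\}$ to have $\ell^1$ norm at least $1/5$. By Proposition 3, the linearized network needs time $e^{cn}$ to produce them.

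## 4 Discussion

**Connection to previous work on receptive fields.** The Gaussian law and the observation that training changes the ERF are due to Luo et al. [1]. Xiao et al. [6] analyze the spatial propagation of signals at initialization. Tomasini et al. [7] study spatial pooling in trained CNNs. Razin et al. [8] relate a preference for local dependencies to implicit regularization. Li et al. [9] find exponentially long plateaus when linear recurrent networks learn long memory, which is close in spirit to Theorem 4. We know of no earlier proof that gradient training moves the ERF of a deep CNN a distance proportional to its depth in polynomial time.

**Connection to previous work on linear networks.** The closest work is that of Kohn et al. [10]. They describe single-channel linear CNNs by polynomial multiplication and show that non-global local minima can occur. Some restriction on the task is therefore needed for a result like Proposition 2. Achour et al. [11] study the geometry of the gradient flow, and Diederen et al. [12] prove that it converges to a critical point. Gunasekar et al. [13] identify the implicit bias when kernels span the whole input.

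For fully connected linear networks, Arora et al. [14] prove convergence from approximately balanced weights with a margin over degenerate solutions. Our parameter $\beta$ is a margin of that kind. Shamir [15] proves exponential training time at width one, and Du and Hu [16] prove fast convergence at large width. The term $n/C$ in Theorem 1 reflects the same effect. The term $n/\xi$ is specific to convolution.

**Origin of the tools.** The Möbius action on polynomials of bounded degree is classical. The control of $|W|$ in Proposition 1 adapts Łojasiewicz's argument for the length of gradient trajectories [17]. Step 1 of Lemma 2 is Littlewood's subordination principle [18]. What we add is the use of this action as a descent direction at every width, and its quantitative link to image statistics. The intuition resembles gradient-based image registration [19], where smoother images allow larger displacements to be recovered.

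**Limitations.** The product rule behind (3) needs a linear network. Theorems 1 and 2 concern gradient flow on the population loss, and our bound for discrete steps uses a penalty. The constants in the two exponents of Theorem 1 differ. Theorem 2 needs a cutoff much larger than the receptive field. Finally, (3) moves the ERF as a whole. It gives no guarantee of accurate learning for a label that combines several distant regions, and it does not explain the widening seen in the nonlinear experiments of [1].

## 5 Conclusion

In deep linear CNNs, the cost of starting with a small Gaussian ERF depends on the data. On weakly correlated images, reaching the far corner of the receptive field takes time exponential in the depth. With enough channels and long-range correlations, it takes polynomial time, and on our scale-free model the ERF can be moved to any location. The linearized network cannot do this in polynomial time. It remains open whether similar guarantees hold with nonlinear activations, or for labels that require a wide ERF.

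## References

[1] W. Luo, Y. Li, R. Urtasun, R. Zemel. Understanding the effective receptive field in deep convolutional neural networks. NIPS, 2016. arXiv:1701.04128.

[2] A. K. Jain. *Fundamentals of Digital Image Processing.* Prentice Hall, 1989.

[3] D. L. Ruderman. Origins of scaling in natural images. *Vision Research* 37, 1997.

[4] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[5] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[6] L. Xiao, Y. Bahri, J. Sohl-Dickstein, S. Schoenholz, J. Pennington. Dynamical isometry and a mean field theory of CNNs. ICML, 2018.

[7] U. Tomasini, L. Petrini, F. Cagnetta, M. Wyart. How deep convolutional neural networks lose spatial information with training. arXiv:2210.01506.

[8] N. Razin, A. Maman, N. Cohen. Implicit regularization in hierarchical tensor factorization and deep convolutional neural networks. ICML, 2022.

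[9] Z. Li, J. Han, W. E, Q. Li. On the curse of memory in recurrent neural networks: approximation and optimization analysis. ICLR, 2021.

[10] K. Kohn, T. Merkh, G. Montúfar, M. Trager. Geometry of linear convolutional networks. arXiv:2108.01538.

[11] E. M. Achour, K. Kohn, H. Rauhut. The Riemannian geometry associated to gradient flows of linear convolutional networks. arXiv:2507.06367.

[12] J.-M. Diederen, H. Rauhut, U. Terstiege. Convergence of gradient flow for learning convolutional neural networks. arXiv:2601.08547.

[13] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Implicit bias of gradient descent on linear convolutional networks. NeurIPS, 2018.

[14] S. Arora, N. Cohen, N. Golowich, W. Hu. A convergence analysis of gradient descent for deep linear neural networks. ICLR, 2019.

[15] O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.

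[16] S. Du, W. Hu. Width provably matters in optimization for deep linear neural networks. ICML, 2019.

[17] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

[18] J. E. Littlewood. On inequalities in the theory of functions. *Proceedings of the London Mathematical Society* 23, 1925.

[19] B. Lucas, T. Kanade. An iterative image registration technique with an application to stereo vision. IJCAI, 1981.
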